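# Differentiating the projection on a convex set in Hilbert space beyond polyhedricity. Symmetries, flat sets and approximation

Claude

*Autonomous unpublished manuscript*

## Introduction and notations.

Throughout, $K$ is a nonempty closed convex subset of a real Hilbert space $H$, and $P=\mathrm{Proj}_K$. The polar of a cone $C$ is written $C^\circ$. To each $v\in H$ we attach $u=Pv$, $\mu=v-u$, $K_t=t^{-1}(K-u)$, and

$$S=\bigcup_{t>0}K_t,\qquad \Sigma=\overline S\cap\mu^\perp,\qquad T=\overline{S\cap\mu^\perp},\qquad \Delta_{v,t}(z)=\frac{P(v+tz)-Pv}{t}.$$

Always $T\subset\Sigma$. The set $K$ is *polyhedric at* $v$ if $T=\Sigma$, and *polyhedric* if this holds at every $v$. The map $P$ is *semi-differentiable* at $v$ if, for every $z$, $\Delta_{v,t}(z)$ has a strong limit $P'(v;z)$ as $t\downarrow0$. Gâteaux differentials are written $dJ(y)$. Convergence of maps and of operators means pointwise convergence in norm.

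Haraux [6] proved that $P'(v;\cdot)=\mathrm{Proj}_\Sigma$ when $K$ is polyhedric; see also Mignot [9]. For general $K$ the derivative need not exist [8]. Its existence is equivalent to second-order epi-differentiability of the indicator function of $K$ ([5], [3]), which is usually checked through extended polyhedricity or second-order regularity ([2], [3]). We extend Haraux's theorem in two directions, neither of which uses second-order tangent sets.

In § I we require polyhedricity only up to the symmetries of $K$. Let $\mathfrak g$ be the set of bounded operators $X$ such that $e^{tX}K=K$ for all real $t$. These symmetries need not be isometries. Let $W$ be the closure of $\{Xu-X^*\mu: X\in\mathfrak g\}$.

**THEOREM A.** *If $\mathrm{Proj}_T$ and $\mathrm{Proj}_\Sigma$ agree on $W^\perp$, then $P$ is semi-differentiable at $v$. The derivative is determined by*
$$P'(v;\,Xu-X^*\mu+z)=Xu+\mathrm{Proj}_\Sigma z\qquad(X\in\mathfrak g,\ z\in W^\perp).$$

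This covers all polyhedric sets, and also the positive cone of every von Neumann algebra in standard form. We show in addition that polyhedricity at $v$ is equivalent to Haraux's formula holding uniformly along the normal ray beyond $v$.

In § II, $H$ is separable and carries a fixed nondegenerate Gaussian measure $m$. We call $K$ *flat* if $dP(y)$ is an orthogonal projection for $m$-almost every $y$. Polyhedric sets are flat. So are most compact convex sets in the sense of Baire, although in $\mathbb R^d$, $d\ge2$, most of them are polyhedric at no exterior point. An *approximation* of $P$ is any sequence of firmly nonexpansive maps converging to $P$. Galerkin and penalty methods give examples.

**THEOREM B.** *Let $H$ be separable, $K$ flat, and $(J_n)$ any approximation of $P$, for instance $J_n=P$.*

a) *For every $z$, $dJ_n(\cdot)z\to dP(\cdot)z$ strongly in $L^2(m;H)$. Only flat sets have this property for all approximations.*

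b) *Let $v$ be any point, and $L$ any of the spaces $\overline{\Sigma-\Sigma}$, $\Sigma\cap-\Sigma$, $\overline{T-T}$, $T\cap-T$. Then there are $v_n\to v$ with $dJ_n(v_n)\to\mathrm{Proj}_L$.*

c) *For $v$ in a dense $G_\delta$ set, $\Sigma$ and $T$ are subspaces, and $\Delta_{v,t}$ tends to $\mathrm{Proj}_\Sigma$ along one sequence $t\downarrow0$ and to $\mathrm{Proj}_T$ along another.*

The closest results to a) and b) that we know concern the obstacle problem. Rauls and Wachsmuth [12] describe the limits of its differentials. Alphonse and Wachsmuth [1] obtain convergence of the differentials of penalized problems in the weak operator topology. Both papers use capacity theory. Part c) is related to the theorems of Zamfirescu [15] on typical convex bodies in $\mathbb R^d$. It applies to each flat set, also in infinite dimension, and it identifies the two limits.

In § III we apply these results to the approximation of variational inequalities with a coercive linear operator, symmetric or not.

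## I. A duality estimate, and polyhedricity up to symmetries.

For $x\in K$ and $y\in H$, put $g(x,y)=\sup_{k\in K}\langle y,k-x\rangle$. We start from an inequality of the classical Prager–Synge type.

**PROPOSITION 1.** *For $x\in K$ and $p,y\in H$,*
$$|Pp-x|^2\le|p-x-y|^2+2g(x,y).$$

PROOF. Expanding the square gives
$$|p-x-y|^2\ge|Pp-x|^2+2\langle Pp-x,\,p-Pp\rangle-2\langle Pp-x,\,y\rangle .$$
The first scalar product is nonnegative, and the second is at most $g(x,y)$. ∎

Fix $v$. Let $N=S^\circ$ be the normal cone at $u$, so that $\mu\in N$ and $\Sigma^\circ=\overline{N+\mathbb R\mu}$. Take $w\in S\cap\mu^\perp$ and $\eta\in N+\mathbb R\mu$. For small $t,s>0$ we have $u+tw\in K$ and $\mu+s\eta\in N$. Hence

$$g(u+tw,\ \mu+s\eta)=-ts\langle w,\eta\rangle.\tag{1}$$

Call $z$ *regular* if $\mathrm{Proj}_Tz=\mathrm{Proj}_\Sigma z$. By Moreau's decomposition, this means that $z=a+c$ with $a\in T$, $c\in\Sigma^\circ$ and $\langle a,c\rangle=0$. The common projection is then $a$. For regular $z$ we can therefore let $w\to a$ and $\eta\to c$, and then

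$$\rho(z,w,\eta):=|z-w-\eta|^2-2\langle w,\eta\rangle\to0.\tag{2}$$

**LEMMA 1.** a) *The projections on an increasing family of closed convex sets converge to the projection on the closure of their union.*

b) *Let $C\ni0$ be closed and convex, with $\langle\mu,\cdot\rangle\le0$ on $C$. Then $w_M=\mathrm{Proj}_C(z+M\mu)$ satisfies $|\langle\mu,w_M\rangle|\le|z|^2/M$, and $w_M\to\mathrm{Proj}_{C\cap\mu^\perp}z$ as $M\to+\infty$.*

PROOF. a) Let $C$ be the closure of the union. The distances from $z$ converge to $\mathrm{dist}(z,C)$, and $|x-\mathrm{Proj}_Cz|^2\le|z-x|^2-\mathrm{dist}(z,C)^2$ for $x\in C$.

b) Testing the variational inequality for $w_M$ with $0$ gives $|w_M|^2-M\langle\mu,w_M\rangle\le\langle z,w_M\rangle$. This yields $|w_M|\le|z|$ and the stated bound. So the weak limit points of $w_M$ lie in $C\cap\mu^\perp$.

Testing with $w=\mathrm{Proj}_{C\cap\mu^\perp}z$ gives $\langle z-w_M,w-w_M\rangle\le M\langle\mu,w_M\rangle\le0$. Hence $|w_M-w|^2\le\langle z-w,w_M-w\rangle$, and the right side has upper limit at most $0$. ∎

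We now let the base point move along the normal ray. For $t,M>0$ put

$$G_{t,M}(z)=\frac{P(u+tM\mu+tz)-u}{t}=\mathrm{Proj}_{K_t}(z+M\mu).$$

Thus $G_{t,M}=\Delta_{u+\lambda\mu,\,t}$ with $\lambda=tM$.

**THEOREM 1.** *For all $K$, $v$ and $z$,*
$$\lim_{M\to\infty}\lim_{t\to0}G_{t,M}(z)=\mathrm{Proj}_\Sigma z,\qquad \lim_{t\to0}\lim_{M\to\infty}G_{t,M}(z)=\mathrm{Proj}_Tz.$$
*The joint limit as $t\to0$, $M\to\infty$ exists if and only if $z$ is regular. Moreover, $K$ is polyhedric at $v$ if and only if*
$$\forall z\in H,\qquad \lim_{t\to0}\ \sup_{\lambda\ge1}\ |\Delta_{u+\lambda\mu,\,t}(z)-\mathrm{Proj}_\Sigma z|=0.\tag{3}$$

PROOF. By Lemma 1, the inner limits are $\mathrm{Proj}_{\overline S}(z+M\mu)$ and $\mathrm{Proj}_{K_t\cap\mu^\perp}z$. A second use of the lemma gives the outer limits. So a joint limit can exist only for regular $z$.

Conversely, let $z$ be regular. Apply Proposition 1 with
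$$p=u+tM\mu+tz,\qquad x=u+tw,\qquad y=tM(\mu+\eta/M).$$
By (1), $|G_{t,M}(z)-w|^2\le\rho(z,w,\eta)$ for all small $t$ and all large $M$. By (2), the joint limit exists.

If $T=\Sigma$, this gives (3), because $M=\lambda/t\ge1/t$. If (3) holds, letting $\lambda\to\infty$ first shows that $\mathrm{Proj}_T=\mathrm{Proj}_\Sigma$. ∎

We turn to symmetries. By the Lie product formula and the closedness of $K$, $\mathfrak g$ is a vector space, and so is $W$. In general $P$ does not commute with $e^{tX}$. The function $g$, however, is invariant:

$$g(e^{tX}x,\ e^{-tX^*}y)=g(x,y).\tag{4}$$

**THEOREM 2.** *There is a linear contraction $B:W\to H$ with $B(Xu-X^*\mu)=Xu$ for all $X\in\mathfrak g$. For every $h\in W$ and every regular $z$,*
$$P'(v;h+z)=Bh+\mathrm{Proj}_\Sigma z.$$
*In particular, Theorem A holds.*

PROOF. First let $h=Xu-X^*\mu$. Apply Proposition 1 with $p=v+t(h+z)$ and
$$x=e^{tX}(u+tw)=u+t(w+Xu)+O(t^2),$$
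$$y=e^{-tX^*}(\mu+t\eta)=\mu+t(\eta-X^*\mu)+O(t^2).$$
By (4) and (1), $g(x,y)=-t^2\langle w,\eta\rangle$ for small $t$. Therefore
$$\limsup_{t\to0}|\Delta_{v,t}(h+z)-Xu-w|^2\le\rho(z,w,\eta).$$
By (2), $P'(v;h+z)=Xu+\mathrm{Proj}_\Sigma z$.

Taking $z=0$ gives $|Xu|\le|Xu-X^*\mu|$. So $B$ is well defined and extends to $W$. The maps $\Delta_{v,t}$ are $1$-Lipschitz, so the formula extends to all $h\in W$. ∎

Haraux's theorem is the case $T=\Sigma$, $h=0$. The next corollary treats cones that need not define a lattice. If $K$ is a self-dual cone ($K^\circ=-K$), each $z$ is uniquely $z^+-z^-$ with $z^\pm\in K$ orthogonal, and $Pz=z^+$.

**COROLLARY 1.** *Let $K$ be a self-dual cone. Suppose that for each $z$ there is a self-adjoint $X\in\mathfrak g$ with $Xz=z^++z^-$. Then $P$ is semi-differentiable at every $v$, and $P'(v;h+z)=Bh+z^+$ for $h\in W$, $z\in W^\perp$.*

PROOF. Here $u=v^+$ and $\mu=-v^-$. For $z\in W^\perp$ and the corresponding $X$,
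$$0=\langle z,Xu-X\mu\rangle=\langle z^++z^-,\ v^++v^-\rangle.$$
The four products are nonnegative, so all of them vanish. Hence $z^+\in(K-u)\cap\mu^\perp\subset T$ and $-z^-\in N\subset\Sigma^\circ$. Thus $z$ is regular, and Theorem 2 applies. ∎

EXAMPLE 1. Let $(\mathcal M,\mathcal H,j,K)$ be a von Neumann algebra in standard form, and $H=\{\xi\in\mathcal H:j\xi=\xi\}$. We use the following facts ([13], Chap. IX, § 1):

- $K$ is self-dual in $H$, and $j\mathcal Mj=\mathcal M'$;
- $ajaj(K)\subset K$ for all $a\in\mathcal M$;
- orthogonal vectors of $K$ have orthogonal support projections in $\mathcal M$.

Given $z$, let $q\in\mathcal M$ be the support projection of $z^+$, and put $X=q+jqj-I$. This is one of the facial derivations of Connes [4]. It is self-adjoint on $H$, and $Xz=z^++z^-$. Also $e^{tX}=e^{-t}e^{tq}je^{tq}j$ maps $K$ into $K$ for all real $t$, so $X\in\mathfrak g$.

Hence $\xi\mapsto\xi^+$ is semi-differentiable everywhere, for every von Neumann algebra. The cone already fails to be polyhedric for $2\times2$ matrices. The matrix case is known [2], and in the presence of a trace related results are obtained by double operator integrals [10]. No trace is needed here.

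## II. Study of the projection on a flat convex set.

From now on $H$ is separable. Choose an orthonormal basis $(e_i)$ in which $m$ is a product of nondegenerate one-dimensional Gaussian measures, and put $V_k=\mathrm{span}(e_1,\dots,e_k)$. The measure $m$ charges every nonempty open set, and translations by vectors of $V_k$ preserve its null sets. We use the theorem that every Lipschitz map $H\to H$ is Gâteaux differentiable $m$-almost everywhere [11].

Let $\mathcal F$ be the set of firmly nonexpansive maps $J:H\to H$, that is, those with
$$|Jx-Jy|^2\le\langle Jx-Jy,\ x-y\rangle .$$
It contains all projections, the maps $G_{t,M}$, and the Gâteaux differentials of its own elements. Its elements are $1$-Lipschitz. Hence pointwise convergence in $\mathcal F$ is uniform on compact sets, and makes $\mathcal F$ a separable metrizable space.

The map $P$ is the gradient of $\frac12(|y|^2-\mathrm{dist}(y,K)^2)$. Restricting this function to planes shows that $dP(y)$ is symmetric wherever it exists. So $dP-dP^2$ is a nonnegative symmetric operator. Put
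$$\kappa_K(z)=\int\big(\langle dP(y)z,z\rangle-|dP(y)z|^2\big)\,dm(y)\ \ge0 .$$
Then $K$ is flat if and only if $\kappa_K(e_i)=0$ for all $i$, and in that case $\kappa_K\equiv0$.

Polyhedric sets are flat, since $\mathrm{Proj}_\Sigma$ is an orthogonal projection whenever it is linear. This applies to polytopes, for which $S$ is closed.

**LEMMA 2.** *If $J_n\to J$ in $\mathcal F$, then $dJ_n(\cdot)z\rightharpoonup dJ(\cdot)z$ weakly in $L^2(m;H)$ for every $z$.*

PROOF. The differentials have norm at most $1$, so it suffices to take $z=e_i$. On each line parallel to $e_i$, the maps $J_n$ are $1$-Lipschitz and converge locally uniformly. Their derivatives along the line therefore converge weakly* in $L^\infty(\mathbb R;H)$. Since $m$ is a product measure, Fubini's theorem and dominated convergence give the result. ∎

**PROPOSITION 2.** *The flat sets form a dense $G_\delta$ in the complete space of nonempty compact convex subsets of $H$, with the Hausdorff distance.*

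PROOF. The map $K\mapsto\mathrm{Proj}_K\in\mathcal F$ is continuous. By Lemma 2 and weak lower semicontinuity of the norm, $K\mapsto\kappa_K(e_i)$ is upper semicontinuous. Its zero set is thus a $G_\delta$. It contains the polytopes, which are dense. ∎

The next theorem and Lemma 3 rest on a known principle: weak convergence to extreme points is strong (cf. Visintin [14]).

**THEOREM 3.** *For every $K$, every approximation $(J_n)$ of $P$, and every $z$,*
$$\limsup_{n\to\infty}\int|dJ_n(y)z-dP(y)z|^2\,dm(y)\le\kappa_K(z).$$
*If the $J_n$ are projections on flat sets, the integrals converge to $\kappa_K(z)$. Consequently, they tend to $0$ for all approximations and all $z$ if and only if $K$ is flat.*

PROOF. Almost everywhere,
$$|dJ_nz-dPz|^2\le\langle dJ_nz,z\rangle-2\langle dJ_nz,dPz\rangle+|dPz|^2,$$
with equality when $J_n$ is the projection on a flat set. By Lemma 2, the integral of the right side tends to $\kappa_K(z)$.

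For the "only if" part, take a dense sequence in $K$, and let $J_n$ be the projection on the convex hull of its first $n$ terms. This is an approximation of $P$ by Lemma 1 a). ∎

We now pass from almost every point to every point. Call a set $E\subset H$ *thick* if, for each $k$, there is a dense set of $x$ such that $E$ contains Lebesgue-almost every point of $x+V_k$. By Fubini's theorem, sets of full $m$-measure are thick. Unlike full measure, thickness is preserved by all translations and dilations.

**LEMMA 3.** *Let $J_n\to J$ in $\mathcal F$. Suppose that $dJ(y_0)=Q$ exists and is an orthogonal projection. For each $n$, let $E_n$ be a thick set of points where $J_n$ is Gâteaux differentiable. Then there are $y_n\in E_n$ with $y_n\to y_0$ and $dJ_n(y_n)\to Q$.*

PROOF. For linear $D\in\mathcal F$ we have $|Dz|^2\le\langle Dz,z\rangle$, while $|Qz|^2=\langle Qz,z\rangle$. Hence

$$|Dz-Qz|^2\le\langle Dz-Qz,\ z-2Qz\rangle,\qquad |z-2Qz|=|z|.\tag{5}$$

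Fix $k$ and $\varepsilon\in\,]0,1[$, and let $I_r=\{\sum_{i\le k}s_ie_i:0\le s_i\le r\}$. Being Lipschitz, the restriction of $J$ to $y_0+V_k$ is Fréchet differentiable at $y_0$. So there is $r\in\,]0,\varepsilon[$ with
$$|J(y_0+b)-Jy_0-Qb|\le\varepsilon r\qquad(b\in I_r).$$

For all large $n$ we have $|J_n-J|\le\varepsilon r$ on $y_0+I_r$. For such $n$, choose $x$ with $|x-y_0|\le\varepsilon r$ such that almost every point of $x+I_r$ lies in $E_n$. Then
$$|J_n(x+b)-Jy_0-Qb|\le3\varepsilon r\qquad(b\in I_r).$$

Let $i\le k$. Integrating along $e_i$, we see that the mean of $dJ_n(\cdot)e_i$ over $x+I_r$ is within $6\varepsilon$ of $Qe_i$. The right side of the inequality in (5) is affine in $D$. So the mean of $\sum_{i\le k}|dJ_n(\cdot)e_i-Qe_i|^2$ is at most $6k\varepsilon$. Thus, for all large $n$, some $y\in E_n$ satisfies
$$|y-y_0|\le(1+\sqrt k)\,\varepsilon,\qquad \sum_{i\le k}|dJ_n(y)e_i-Qe_i|^2\le6k\varepsilon .$$
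Since $k$ and $\varepsilon$ are arbitrary and the differentials have norm at most $1$, a diagonal choice gives the sequence. ∎

**LEMMA 4.** *If $dP(x)=Q$ is an orthogonal projection, then $dP\big(Px+\theta(x-Px)\big)=Q$ for every $\theta>0$.*

PROOF. Put $\Phi=P+\theta(I-P)$. Then $P\circ\Phi=P$, and
$$\Phi(x+sz)=\Phi x+sh+o(s),\qquad h=Qz+\theta(z-Qz).$$
Since $P$ is Lipschitz, $P'(\Phi x;h)=Qz=Qh$. As $z$ runs over $H$, so does $h$. ∎

Say that a closed subspace $L$ is *attached to* $v$ if $\mathrm{Proj}_L$ is the Gâteaux differential, at some point, of $\mathrm{Proj}_\Sigma$ or of $\mathrm{Proj}_T$.

**LEMMA 5.** *For $C=\Sigma$ and for $C=T$, the spaces $\overline{C-C}$ and $C\cap-C$ are attached to $v$.*

PROOF. Let $(c_i)$ be dense in $\{c\in C:|c|\le1\}$, and put $y_0=\sum2^{-i}c_i$. Then $y_0\pm2^{-i}c_i\in C$, so the tangent cone to $C$ at $y_0$ is $\overline{C-C}$. By Lemma 1 a), the projection on this space is the differential of $\mathrm{Proj}_C$ at $y_0$.

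For the second space, apply the same argument to $C^\circ$. Then use $\mathrm{Proj}_C=I-\mathrm{Proj}_{C^\circ}$ and $(C^\circ-C^\circ)^\perp=C\cap-C$. ∎

**THEOREM 4.** *Let $v\in H$, and let $L$ be attached to $v$.*

a) *For arbitrary $K$, there are $x_n\in H$ and $\lambda_n>0$ such that*
$$Px_n\to u,\qquad \frac{x_n-Px_n}{\lambda_n}\to\mu,\qquad dP(x_n)\to\mathrm{Proj}_L .$$

b) *If $K$ is flat, then for every approximation $(J_n)$ of $P$ there are $v_n\to v$ such that $dJ_n(v_n)\to\mathrm{Proj}_L$.*

PROOF. a) Let $\mathrm{Proj}_L$ be the differential of $\mathrm{Proj}_C$ at $y_0$, where $C$ is $\Sigma$ or $T$. By Theorem 1 and the metrizability of $\mathcal F$, there are $t_n\to0$ and $M_n\to\infty$ such that $G_n=G_{t_n,M_n}\to\mathrm{Proj}_C$.

Let $E$ be a set of full measure on which $dP$ exists, and put
$$E_n=\{y:\ u+t_nM_n\mu+t_ny\in E\}.$$
These sets are thick. Lemma 3 gives $y_n\in E_n$ with $y_n\to y_0$ and $dG_n(y_n)\to\mathrm{Proj}_L$.

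Put $\lambda_n=t_nM_n$ and $x_n=u+\lambda_n\mu+t_ny_n\in E$. Then $dP(x_n)=dG_n(y_n)$, and
$$Px_n=u+t_nG_n(y_n),\qquad \frac{x_n-Px_n}{\lambda_n}=\mu+\frac{y_n-G_n(y_n)}{M_n}.$$
Since $|G_n(y_n)|\le|y_n|$ is bounded, a) follows.

b) As $K$ is flat, we may choose $E$ so that $dP$ is an orthogonal projection at each of its points. Put $v'_k=Px_k+(x_k-Px_k)/\lambda_k$. Then $v'_k\to v$. By Lemma 4, $dP(v'_k)=dP(x_k)$, and these orthogonal projections tend to $\mathrm{Proj}_L$.

For each $k$, Lemma 3 applied at $v'_k$ gives points $y_{k,n}$ with
$$y_{k,n}\to v'_k,\qquad dJ_n(y_{k,n})\to dP(v'_k)\qquad(n\to\infty).$$
Take $v_n=y_{k(n),n}$, where $k(n)\to\infty$ slowly enough. ∎

**THEOREM 5.** *Let $K$ be flat. There is a dense $G_\delta$ set $\mathcal G\subset H$ such that, for $v\in\mathcal G$, the cones $\Sigma$ and $T$ are subspaces, and there are $t_n\downarrow0$ and $s_n\downarrow0$ with*
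$$\forall z\in H,\qquad \Delta_{v,t_n}(z)\to\mathrm{Proj}_\Sigma z,\qquad \Delta_{v,s_n}(z)\to\mathrm{Proj}_Tz .$$
*At these points, $P'(v;z)$ exists exactly for the regular directions $z$.*

PROOF. We begin with a standard category argument. Let $(O_i)$ be a countable base of $\mathcal F$. The sets
$$\Omega_{i,k}=\{v:\ \Delta_{v,t}\in O_i\text{ for some }t\in\,]0,1/k[\,\}$$
are open, so their boundaries are closed and nowhere dense. Let $\mathcal G$ be the complement of the union of these boundaries.

Let $v\in\mathcal G$, let $L$ be attached to $v$, and let $O_i\ni\mathrm{Proj}_L$. By Theorem 4 b) with $J_n=P$, the point $v$ is a limit of points $v_n$ with $dP(v_n)\in O_i$. Each such $v_n$ lies in $\Omega_{i,k}$ for every $k$. Since $v$ is on no boundary, $v\in\Omega_{i,k}$ for every $k$. Hence $\mathrm{Proj}_L$ is a limit point of $\Delta_{v,t}$ in $\mathcal F$ as $t\downarrow0$.

Every such limit point takes its values in $\Sigma$, by the bound of Lemma 1 b) with $C=K_t$ and $M=1/t$. It also fixes $T$ pointwise, by Theorem 1, since the vectors of $T$ are regular. Taking $L=\overline{\Sigma-\Sigma}$ gives $L\subset\Sigma$, so $L=\Sigma$. Taking $L=T\cap-T$ gives $T\subset L$, so $L=T$.

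This proves the first assertion. The last one follows from it and from Theorem 1. ∎

Theorems 3, 4 and 5, with Lemma 5, prove Theorem B.

EXAMPLE 2. In $\mathbb R^d$, $d\ge2$, most convex bodies are smooth and strictly convex [7]. By Proposition 2, most are also flat. For a body with these three properties, $T=\{0\}$ and $\Sigma=\mu^\perp$ at every $v\notin K$. So Haraux's hypothesis fails at every exterior point. Nevertheless, both $\mathrm{Proj}_{\mu^\perp}$ and $0$ are limits of differentials of $P$ at every such point, and limits of difference quotients at most of them.

REMARK. Flatness cannot be dropped from Theorem 4 b) or Theorem 5. For the unit ball and $|v|>1$, the differential $dP(v)=|v|^{-1}\mathrm{Proj}_\Sigma$ is continuous in $v$.

Nor can one prescribe $v_n=v$ in Theorem 4 b). In the plane, take $K=\{x_2\le0\}$ and $v=(0,1)$, and let $J_n$ be the projection on $\{x_2\le-|x_1|/n\}$. Then $dJ_n(v)=0$, although $\Sigma$ is a line.

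## III. Applications to variational inequalities.

Let $A$ be a bounded linear operator on $H$ with $\langle Ax,x\rangle\ge\alpha|x|^2$, $\alpha>0$. Let $U(f)$ be the solution of
$$u\in K,\qquad \forall k\in K,\quad\langle Au-f,\ k-u\rangle\ge0 .$$
Then $u=Pv$, where $v=u+f-Au$.

Let $(J_n)$ be an approximation of $P$. By Minty's theorem, $\mathcal A_n=J_n^{-1}-I$ is maximal monotone. So $Ax+\mathcal A_nx\ni f$ has a unique solution $U_n(f)$. With $d=U_n(f_1)-U_n(f_2)$, we have

$$\langle Ad,d\rangle\le\langle f_1-f_2,d\rangle,\qquad U_n(AJ_ny+y-J_ny)=J_ny\quad(y\in H).\tag{6}$$

In particular $U_n$ is $\alpha^{-1}$-Lipschitz. Taking $y=v$ shows that $U_n(f)\to U(f)$.

**COROLLARY 2.** *Let $K$ be flat, $f\in H$, and $L$ attached to $v$. Then there are $f_n\to f$ such that $dU_n(f_n)$ exists and, for every $h$, $dU_n(f_n)h$ converges strongly to the solution of*
$$\gamma\in L,\qquad A\gamma-h\in L^\perp .$$

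PROOF. Take $v_n$ from Theorem 4 b), and put
$$D_n=dJ_n(v_n),\qquad \Gamma_n=AD_n+I-D_n,\qquad f_n=AJ_nv_n+v_n-J_nv_n .$$
Then $f_n\to f$.

If $h=\Gamma_nz$, then $\alpha|D_nz|^2\le\langle h,D_nz\rangle$. Hence $|z|\le c|h|$, with $c$ depending only on $\alpha$ and $\|A\|$. The same bound holds uniformly when $A$ is replaced by $\theta A+(1-\theta)I$, $0\le\theta\le1$. By the method of continuity, $\Gamma_n$ is invertible. So is $\Gamma=AQ+I-Q$, where $Q=\mathrm{Proj}_L$.

By (6) and the Lipschitz property of $U_n$, we have $dU_n(f_n)=D_n\Gamma_n^{-1}$. Since $\Gamma_n\to\Gamma$ and the inverses are uniformly bounded, $dU_n(f_n)h\to Q\Gamma^{-1}h$. This vector is $\gamma$. ∎

For polyhedric sets, the argument of Theorem 3 also works along each individual curve.

**COROLLARY 3.** *Let $K$ be polyhedric and $f\in W^{1,2}(0,1;H)$. Then $u_n=U_n\circ f$ converges to $u=U\circ f$ strongly in $W^{1,2}(0,1;H)$.*

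PROOF. The $u_n$ converge uniformly, and $|u_n'|\le|f'|/\alpha$. So $u_n'\rightharpoonup u'$ in $L^2$. By (6), $\langle Au_n',u_n'\rangle\le\langle f',u_n'\rangle$ almost everywhere.

Put $v=u+f-Au$. By Theorem 1, $u'=\mathrm{Proj}_\Sigma v'$ almost everywhere. Hence $\langle u',v'-u'\rangle=0$, that is, $\langle Au',u'\rangle=\langle f',u'\rangle$. Therefore
$$\alpha\int_0^1|u_n'-u'|^2\le\int_0^1\Big(\langle f',u_n'\rangle-\langle Au_n',u'\rangle-\langle Au',u_n'\rangle+\langle Au',u'\rangle\Big)\longrightarrow0 .\qquad∎$$

EXAMPLE 3. Let $\Omega$ be bounded and open, $H=H^1_0(\Omega)$, and $K=\{x\ge0\}$. This cone is polyhedric ([6], [9]). Corollaries 2 and 3 apply to the following two approximations:

- the projections on finite element cones $K_n\subset K$, provided $\mathrm{dist}(x,K_n)\to0$ for each $x\in K$;
- the proximal maps of the penalties $\frac n2\int_\Omega(x^-)^2$.

Thus, along every $W^{1,2}$ curve of loads, the derivatives of the discrete or penalized solutions converge in $L^2(0,1;H^1_0(\Omega))$ to the derivative of the exact solution. This requires no maximum principle for $A$ and no assumption on the contact set.

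## References

[1] A. Alphonse and G. Wachsmuth, Subdifferentials and penalty approximations of the obstacle problem, arXiv:2412.13029.

[2] J. F. Bonnans and A. Shapiro, *Perturbation Analysis of Optimization Problems*, Springer, 2000.

[3] C. Christof and G. Wachsmuth, Differential sensitivity analysis of variational inequalities with locally Lipschitz continuous solution operators, Appl. Math. Optim. 81 (2020); arXiv:1711.02720.

[4] A. Connes, Caractérisation des espaces vectoriels ordonnés sous-jacents aux algèbres de von Neumann, Ann. Inst. Fourier 24 (1974).

[5] C. N. Do, Generalized second-order derivatives of convex functions in reflexive Banach spaces, Trans. Amer. Math. Soc. 334 (1992).

[6] A. Haraux, How to differentiate the projection on a convex set in Hilbert space. Some applications to variational inequalities, J. Math. Soc. Japan 29 (1977).

[7] V. Klee, Some new results on smoothness and rotundity in normed linear spaces, Math. Ann. 139 (1959).

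[8] J. B. Kruskal, Two convex counterexamples: a discontinuous envelope function and a nondifferentiable nearest-point mapping, Proc. Amer. Math. Soc. 23 (1969).

[9] F. Mignot, Contrôle dans les inéquations variationnelles elliptiques, J. Funct. Anal. 22 (1976).

[10] B. de Pagter and F. A. Sukochev, Differentiation of operator functions in non-commutative $L_p$-spaces, J. Funct. Anal. 212 (2004).

[11] R. R. Phelps, Gaussian null sets and differentiability of Lipschitz map on Banach spaces, Pacific J. Math. 77 (1978).

[12] A.-T. Rauls and G. Wachsmuth, Generalized derivatives for the solution operator of the obstacle problem, Set-Valued Var. Anal. 28 (2020); arXiv:1806.05052.

[13] M. Takesaki, *Theory of Operator Algebras II*, Springer, 2003.

[14] A. Visintin, Strong convergence results related to strict convexity, Comm. Partial Differential Equations 9 (1984).

[15] T. Zamfirescu, The curvature of most convex surfaces vanishes almost everywhere, Math. Z. 174 (1980); Nonexistence of curvature in most points of most convex surfaces, Math. Ann. 252 (1980); Nondifferentiability properties of the nearest point mapping, J. Analyse Math. 54 (1990).
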